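\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\fc}{\mathfrak c}
\newcommand{\uin}{u^{\mathrm{in}}}
\newcommand{\usc}{u^{\mathrm{sc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
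\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Span}{span}

\title{\textbf{Identical Minnaert Bubbles as Universal Slow-Time Scatterers\\ and Dirac-type Sources}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider finitely many identical, lossless, spherical bubbles of radius $\eps$ in $\R^3$, in the Minnaert scaling. Only their number and positions may be chosen. The signals are modulated on the time scale $1/\eps$ around finitely many carrier frequencies not exceeding the Minnaert frequency. As $\eps\to0$, an arrangement of bubbles acts on the envelopes through one transfer kernel per carrier.

\smallskip\noindent
We determine the closure of these kernels. Observed outside a bounded connected open set $W$, it consists exactly of the causal, reciprocal, outgoing and passive kernels. The bubbles can be confined to any ball in $W$, and the kernels at different carriers can be prescribed independently. For transducers with a constant resistive load, one matrix inequality characterizes the attainable transfer matrices to Dirac-type sources at prescribed points, where no bubble need be present.

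\smallskip\noindent
Consequently, for the full transmission problem, one transducer of bounded amplitude suffices to track arbitrary slowly modulated point sources on $[0,T/\eps]$, and arbitrary continuous point sources on a fixed window after a charging time $T/\eps$. Tracking holds to any given accuracy, for small $\eps$, on finitely many interior Dirichlet modes and on compact sets outside a thin connected set containing the transducer, the sources and the bubbles. The arrangement depends on the target and the accuracy, and we do not bound the number of bubbles. We also find the least input energy for one carrier and no back reaction, and show that bounded inputs need a time of order $1/\eps$ to produce a mean scattered power of order one.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Which Actuators Can Be Built from Bubbles?}

Mukherjee and Sini \cite{MS} proposed to control acoustic waves by injecting resonant bubbles and exciting them from outside. Each of their clusters contributes one principal mode, which radiates like a Dirac source at the cluster center. To track $N_M$ Dirichlet modes at $L$ carriers they use $LN_M$ clusters, a bulk modulus tuned in each cluster, and at least $LN_M$ transducers. Their estimate holds on a fixed time interval and is relative to a slow-envelope norm. As they point out, it does not give a vanishing relative error for targets of order one. Optimal control of the reduced model is studied in \cite{MS2}. K.~Ammari and Sini \cite{AS} characterize the states reachable by ideal point sources. They name as a further step the characterization of the amplitudes that bubbles can actually produce, and of their cost.

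We answer this question on the time scale $1/\eps$, on which the resonance acts, with the arrangement of the bubbles as the design variable. No tuning is allowed: all bubbles have the same radius, density and bulk modulus. We show that, up to an arbitrarily small error, the only restrictions on the response are those of every passive reciprocal medium (Theorem~\ref{thm:closure}). In particular, a cloud of bubbles in one small ball can collect the output of a transducer and re-emit it as if from prescribed points elsewhere, with prescribed time profiles (Theorems~\ref{thm:dirac} and~\ref{thm:tracking}).

\subsection{Asymptotic Models and Earlier Synthesis Results}

The Minnaert resonance and the point-scatterer approximation are analyzed in \cite{AFGLZ,ACCS}, and the time-domain expansion for several bubbles on a fixed interval is due to \cite{MS3}. Li and Sini \cite{LS} reach times of order $1/\eps$ for one bubble and identify its radiation damping. Proposition~\ref{prop:slow} is the version for several bubbles that we need, and we include a short proof. The homogenized limits in \cite{AZ,MS4} are local dispersive media. The limits found here are in general nonlocal and appear to occupy a larger region than the bubbles do.

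The closest results known to us are realizability theorems. Camar-Eddine and Seppecher \cite{CS} determine the closure of the diffusion functionals. Milton and Seppecher \cite{MiS} characterize the response matrices of electrical, acoustic and elastic networks at one frequency. Guevara Vasquez, Milton and Onofrei \cite{GMO} treat the frequency dependence for networks of springs and masses. In those works one chooses the values of the elements and which of them are connected. Here there is one kind of element, every element interacts with every other through the free Green function, and all of them radiate. For identical point scatterers, positions have been optimized numerically in \cite{SEW}. Clusters with adjustable scatterers are designed in \cite{PNT}.

We use several older ideas. Partial fractions and the Cayley transform belong to classical network synthesis \cite{Bel}. That multipoles in a small region can imitate other sources underlies superdirectivity \cite{BdB} and active exterior cloaking \cite{GMO2}. Clusters of adjustable point scatterers with multipolar zero-energy states appear in \cite{GN}. Producing an effective interaction by eliminating far-detuned modes is the principle of perturbation gadgets \cite{KKR}. The Perron cluster in Section~\ref{sec:clusters} is taken from \cite{MS}.

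\subsection{Framework: From Positions to Prescribed Responses}

\noindent\textit{\textbf{Level 1: Ideal multipole networks.}}
We first allow resonant point multipoles of arbitrary type, detuning and strength. They can be chosen to imitate any given sources while their mutual reactive interactions vanish exactly. The Herglotz representation then yields all passive responses.

\medskip\noindent\textit{\textbf{Level 2: Multipoles from identical monopoles.}}
Three nested clusters produce these multipoles. A tetrahedron of four identical monopoles acts as one monopole, whose detuning is set by the shape. A Perron cluster increases the strength. A finite-difference cluster isolates a sign-changing mode with a prescribed multipole as its limit. Such modes belong to the remainder in \cite{MS}. The main point is to make one of them resonant while all the others are far from resonance.

\medskip\noindent\textit{\textbf{Level 3: The physical wave.}}
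Each monopole is a single bubble or a ring of bubbles, whose shape selects the carrier. An energy estimate transfers the construction to the transmission problem on $[0,T/\eps]$.

\section{Mathematical Formulation and Main Results}

\subsection{Geometric Setting and the Transmission Problem}

\begin{assumption}[Identical bubbles]\label{as:bubbles}
The set $D\subset\R^3$ is a finite union of balls of radius $\eps$ with disjoint closures. The bulk modulus and density are $(\kappa,\rho)=(\bar\kappa\eps^2,\bar\rho\eps^2)$ in $D$ and $(1,1)$ outside, with fixed $\bar\kappa,\bar\rho>0$. The Minnaert frequency is $\omega_M=\sqrt{3\bar\kappa}$.
\end{assumption}

Transducers at finitely many points $x_m\notin\overline D$ emit smooth real signals $\lambda_m$ vanishing for $t\le0$. The pressure is the weak solution of
\begin{equation}\label{eq:pde}
\kappa^{-1}\partial_t^2u-\operatorname{div}(\rho^{-1}\nabla u)=\sum_m\lambda_m(t)\delta_{x_m}\quad\text{in }\R^3\times\R,\qquad u=0\ \text{ for }t\le0 .
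\end{equation}
We write $u=\uin+\usc$, where $\uin=\sum_m\lambda_m(t-|x-x_m|)/(4\pi|x-x_m|)$. Subtracting from $u$ a cutoff of $\uin$ near the transducers leaves a problem with a smooth source, so $\usc\in C^\infty(\R;H^1(\R^3))$.

\begin{definition}[Cells and arrangements]
A \emph{cell} $B$ is either the unit ball, or a union of an even number of unit balls with disjoint closures whose centers are equally spaced on a circle about the origin. If $\fc$ is its capacity, normalized to $4\pi$ for the unit ball, its \emph{frequency} is $(\bar\kappa\fc/|B|)^{1/2}$. Every value in $(0,\omega_M]$ occurs (Lemma~\ref{lem:cells}).

Given distinct \emph{carriers} $\omega_1,\dots,\omega_L\in(0,\omega_M]$, fix a cell $B_\ell$ of frequency $\omega_\ell$. An \emph{arrangement} in an open set $U$ is a family of disjoint finite sets $Y_1,\dots,Y_L\subset U$, independent of $\eps$. For small $\eps$ it defines
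\[
D=\bigcup_{\ell=1}^L\bigcup_{z\in Y_\ell}(z+\eps B_\ell).
\]
\end{definition}

Let $\cS$ be the space of $\Lambda\in C_c^\infty(\R;\C)$ that vanish on $(-\infty,0]$. We use the inputs
\begin{equation}\label{eq:input}
\lambda_m(t)=\sum_{\ell=1}^L\Re\bigl(e^{-i\omega_\ell t}\Lambda_{\ell m}(\eps t)\bigr),\qquad \Lambda_{\ell m}\in\cS .
\end{equation}
The slow time is $\tau=\eps t$, and its dual variable $\nu$ ranges over the upper half-plane $\C_+$. If $F$ is holomorphic on $\C_+$ and polynomially bounded on $\Im\nu\ge1$, it defines the causal operator
\[
[F(i\partial_\tau)\Lambda](\tau)=\frac1{2\pi}\int_{\Im\nu=1}e^{-i\nu\tau}F(\nu)\widehat\Lambda(\nu)\,d\nu,\qquad \widehat\Lambda(\nu)=\int e^{i\nu\tau}\Lambda(\tau)\,d\tau .
\]

\subsection{Transfer Kernels and Admissible Responses}

Fix a carrier $k$ and its cell. We add the index $\ell$ only when several carriers are present. Put $\cL=-\Delta-k^2$ and
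\[
G(x,y)=\frac{e^{ik|x-y|}}{4\pi|x-y|}=K(x,y)+iJ(x,y),\qquad K,J\text{ real}.
\]
Both $G$ and $K$ are fundamental solutions of $\cL$. The kernel $J$ is smooth, with $J(x,x)=k/4\pi$. The same letters denote the convolution operators, and all pairings $\ip{\cdot}{\cdot}$ are bilinear. With $e_\theta(x)=e^{ik\theta\cdot x}$, compactly supported distributions satisfy
\begin{equation}\label{eq:J}
J[f,g]:=\ip{f}{Jg}=\frac{k}{16\pi^2}\int_{\mathbb S^2}\ip f{e_\theta}\ip g{e_{-\theta}}\,d\theta,\qquad J[f,\bar f]=k\|(Gf)_\infty\|^2_{L^2(\mathbb S^2)} .
\end{equation}
Here $v_\infty$ is the far field, $v(r\theta)\sim e^{ikr}v_\infty(\theta)/r$. For a finite set $P$, the matrix $J_P=(J(p,p'))_{p,p'\in P}$ is positive definite, by Rellich's lemma and unique continuation. We refer to \cite{CK} for these and other standard facts on outgoing solutions.

For a finite set $Y$, let $G_Y$ be the matrix with off-diagonal entries $G(z,z')$ and diagonal entries $ik/4\pi$. With $b_0=2/(\fc k)$, define
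\begin{equation}\label{eq:TY}
\begin{gathered}
\cT_Y(\nu)[\varphi,\varphi']=\sum_{z,z'\in Y}\varphi(z)\bigl[(-b_0\nu-G_Y)^{-1}\bigr]_{zz'}\varphi'(z'),\\
S_Y(\nu;x,x')=\cT_Y(\nu)[G(\cdot,x),G(\cdot,x')].
\end{gathered}
\end{equation}
The inverse exists for $\nu\in\C_+$ because $\Im G_Y=J_Y\ge0$. We call $S_Y$ the \emph{transfer kernel}.

\begin{proposition}[Slow-time limit]\label{prop:slow}
Fix an arrangement, transducers outside $\bigcup_\ell Y_\ell$, an input \eqref{eq:input} and $T>0$. As $\eps\to0$,
\[
\usc(x,t)=\sum_{\ell,m}\Re\Bigl(e^{-i\omega_\ell t}\bigl[S_{Y_\ell}(i\partial_\tau;x,x_m)\Lambda_{\ell m}\bigr](\eps t)\Bigr)+O(\eps^{1/2}),
\]
uniformly for $0\le t\le T/\eps$, both in $L^2_{\rm loc}(\R^3)$ and locally uniformly on $\R^3\setminus\bigcup_\ell Y_\ell$.
\end{proposition}

By linearity, the estimate is uniform when the $\Lambda_{\ell m}$ are multiplied by constants of modulus one.

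\begin{definition}[Admissible kernels]\label{def:adm}
Let $W\subset\R^3$ be bounded, open and connected, and put $E=\R^3\setminus\overline W$. A continuous function $S:\C_+\times E\times E\to\C$ is \emph{admissible} for the carrier $k$ if it is
\begin{enumerate}[(a)]
\item \emph{causal}: holomorphic in $\nu$;
\item \emph{reciprocal}: $S(\nu;x,x')=S(\nu;x',x)$;
\item \emph{outgoing}: $v=S(\nu;\cdot,x')$ solves $\cL v=0$ in $E$ with the Sommerfeld condition;
\item \emph{passive}: for all $\nu$, all $x_1,\dots,x_n\in E$ and $c\in\C^n$, the field $v=\sum_jc_j(G+S(\nu))(\cdot,x_j)$ satisfies
\begin{equation}\label{eq:passive}
k\|v_\infty\|_{L^2(\mathbb S^2)}^2\le\Im\sum_{j,j'}\bar c_jc_{j'}\,(iJ+S(\nu))(x_j,x_{j'}).
\end{equation}
\end{enumerate}
\end{definition}

Inequality \eqref{eq:passive} says that the radiated power does not exceed the power supplied by the sources. The set $E$ need not be connected.

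\subsection{Control Objective and Main Results}

\begin{theorem}[Attainable responses]\label{thm:closure}
Let Assumption~\ref{as:bubbles} hold, let $W$ and $E$ be as in Definition~\ref{def:adm}, and let $U$ be any open ball with $\overline U\subset W$.
\begin{enumerate}[(i)]
\item For each carrier in $(0,\omega_M]$, a function on $\C_+\times E\times E$ is a locally uniform limit of transfer kernels $S_Y$ with $Y\subset U$ if and only if it is admissible.
\item Let $S_1,\dots,S_L$ be admissible for distinct carriers $\omega_1,\dots,\omega_L\in(0,\omega_M]$. There is a sequence of arrangements in $U$ whose scattered fields $\usc_{n,\eps}$ satisfy
\[
\lim_{n\to\infty}\limsup_{\eps\to0}\sup_{x\in\cC,\ 0\le t\le T/\eps}
\Bigl|\usc_{n,\eps}(x,t)-\sum_{\ell,m}\Re\Bigl(e^{-i\omega_\ell t}\bigl[S_\ell(i\partial_\tau;x,x_m)\Lambda_{\ell m}\bigr](\eps t)\Bigr)\Bigr|=0
\]
for all transducers in $E$, all inputs \eqref{eq:input}, all $T>0$ and all compact $\cC\subset E$.
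\end{enumerate}
\end{theorem}

We next ask that the \emph{total} field be that of prescribed Dirac sources.

\begin{assumption}[Control geometry]\label{as:control}
The observation domain $\Omega$ is bounded, open and connected. Its real orthonormal Dirichlet eigenfunctions $\psi_j$ are extended by zero. The transducers form a finite set $X\subset\R^3\setminus\overline\Omega$. The source points $\mathbf y=\{y_1,\dots,y_N\}$ lie in $\Omega$, and $U$ is an open ball with $\overline U\subset\Omega$. Finally, $W$ is any bounded connected open set containing $X\cup\mathbf y\cup\overline U$, and $E=\R^3\setminus\overline W$.
\end{assumption}

For example, $W$ may be a small neighborhood of $\overline U$ and of a curve joining it to the points of $X\cup\mathbf y$. No rank or accessibility condition is imposed.

\begin{theorem}[Attainable Dirac transfer matrices]\label{thm:dirac}
Let Assumptions~\ref{as:bubbles} and~\ref{as:control} hold and fix a carrier in $(0,\omega_M]$. Let $\Gamma$ be a real symmetric positive definite matrix indexed by $X$, and let $H:\C_+\to\C^{N\times|X|}$ be holomorphic. There are finite sets $Y^n\subset U$ such that, locally uniformly in $\nu\in\C_+$ and $x\in E$,
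\begin{align}
G(x,x_m)+S_{Y^n}(\nu;x,x_m)&\longrightarrow\sum_{\alpha=1}^NG(x,y_\alpha)H_{\alpha m}(\nu),\label{eq:dirac1}\\
S_{Y^n}(\nu;x_{m'},x_m)&\longrightarrow i(\Gamma-J_X)_{m'm},\label{eq:dirac2}
\end{align}
if and only if
\begin{equation}\label{eq:power}
H(\nu)^*J_{\mathbf y}H(\nu)\le\Gamma\qquad(\nu\in\C_+).
\end{equation}
In that case $Y^n$ can be chosen so that \eqref{eq:dirac1} also holds after integration over $\Omega$ against each $\psi_j$.
\end{theorem}

The matrix $\Gamma$ is the resistive load seen by the transducers. For $\Gamma=J_X$ they feel no back reaction.

Let $P_M$ be the $L^2(\Omega)$ projector onto $H_M=\Span\{\psi_1,\dots,\psi_{N_M}\}$. For a compact set $\cC\subset E$ and a source history $q$, put
\[
\|v\|_{\cC,M}=\sup_{\cC}|v|+\|P_Mv\|_{H^1(\Omega)},\qquad p[q](x,t)=\sum_{\alpha=1}^N\frac{q_\alpha(t-|x-y_\alpha|)}{4\pi|x-y_\alpha|}.
\]

\begin{theorem}[Tracking with one transducer]\label{thm:tracking}
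Let Assumptions~\ref{as:bubbles} and~\ref{as:control} hold with $X=\{x_0\}$. Fix $T>0$, $N_M$, a compact set $\cC\subset E$ and $\delta>0$.
\begin{enumerate}[(i)]
\item \textup{Slow profiles from a fixed input.} Fix distinct carriers in $(0,\omega_M]$ and any input \eqref{eq:input} with $0\in\supp\Lambda_\ell$ for each $\ell$. Let $Q_\ell\in C(\R;\C^N)$ vanish for $\tau\le0$, and set $q^\eps(t)=\sum_\ell\Re(e^{-i\omega_\ell t}Q_\ell(\eps t))$. There is an arrangement in $U$ such that
\begin{equation}\label{eq:track}
\limsup_{\eps\to0}\sup_{0\le t\le T/\eps}\|u(t)-p[q^\eps](t)\|_{\cC,M}\le\delta .
\end{equation}
Likewise, if $F_\ell:[0,T]\to H_M+iH_M$ are continuous with $F_\ell(0)=0$, some arrangement in $U$ gives
\[
\limsup_{\eps\to0}\sup_{0\le t\le T/\eps}\Bigl\|P_Mu(t)-\sum_\ell\Re\bigl(e^{-i\omega_\ell t}F_\ell(\eps t)\bigr)\Bigr\|_{H^1(\Omega)}\le\delta .
\]
\item \textup{Arbitrary profiles after charging.} Let $q\in C(\R;\R^N)$ and $T_0>0$. There are carriers in $(0,\omega_M]$, envelopes $\Lambda_\ell\in\cS$ with $\sum_\ell\sup|\Lambda_\ell|\le1$, and an arrangement in $U$, for which the input $\sum_\ell\Re(e^{-i\omega_\ell(t-T/\eps)}\Lambda_\ell(\eps t))$ gives
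\[
\limsup_{\eps\to0}\sup_{0\le t\le T_0}\|u(T/\eps+t)-p[q](t)\|_{\cC,M}\le\delta .
\]
\item \textup{Least energy.} Take one carrier $k\in(0,\omega_M]$ and $Q\in\cS^N$ supported in $[0,T]$. Call $\Lambda\in\cS$ feasible if, for every $\delta>0$ and compact $\cC\subset E$, some arrangement in $U$ satisfies both \eqref{eq:track} and $\limsup_{\eps\to0}\sup_{t\le T/\eps}|\usc(x_0,t)|\le\delta$. Then
\[
\min_{\Lambda\ \mathrm{feasible}}\ \frac k{4\pi}\int_0^T|\Lambda|^2\,d\tau=\int_0^TQ^*J_{\mathbf y}Q\,d\tau .
\]
\end{enumerate}
\end{theorem}

The right-hand side in (iii) is the energy radiated by the ideal sources, up to the factor $k/2\eps$ common to both sides. Thus nothing is lost in the conversion. The next estimate explains the time scale.

\begin{proposition}[Charging time]\label{prop:time}
Let $D$ be any union of $M$ balls of radius $\eps$, with centers in a fixed compact set containing no transducer. In $D$, let $\kappa$ and $\rho$ be any measurable functions with positive upper and lower bounds and $\rho\le1$. For $\eps\le\eps_0$, $t\ge0$ and any smooth causal input,
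\[
\int_{\R^3\setminus D}|\partial_t\usc(t)|^2+\int_{\R^3}|\nabla\usc(t)|^2\le CM\eps(1+t)^2\|\lambda\|^2_{C^3([0,t])},
\]
where $\eps_0$ and $C$ depend only on the compact set and the transducers.
\end{proposition}

For bounded inputs and fixed $M$, the scattered wave therefore tends to zero on every fixed interval. A mean scattered power of order one over $[0,t]$, $t\ge1$, requires $t\gtrsim1/(M\eps)$, whatever the positions and the tuning.

\begin{remark}[Scope]
The arrangement is chosen first, and then $\eps\to0$. We give no bound on the number of bubbles, on the precision of their positions, or on how small $\eps$ must be. The model is linear and lossless. Inside $W$ the field may be very large, and it is controlled only through the stated modal and transducer conditions. In Theorem~\ref{thm:tracking}(i)--(ii) the transducer may face a large load, so a small amplitude does not mean a small energy.
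\end{remark}

\subsection*{Organisation of the paper}
Section~\ref{sec:ideal} solves the synthesis problem for ideal multipoles. Section~\ref{sec:dynamics} proves Propositions~\ref{prop:slow} and~\ref{prop:time} and the energy balance. Section~\ref{sec:clusters} builds the multipoles from identical cells. The three theorems are proved in Section~\ref{sec:proofs}.

\section{Ideal Multipole Synthesis}\label{sec:ideal}

\subsection{Test Spaces and Networks}

Fix the carrier $k$ and the ball $U$. A \emph{test space} is a Hilbert space $\cX$ of complex-valued real-analytic functions on $U$ with three properties: the inclusion $\cX\subset C^\infty(U)$ is continuous, conjugation is an isometry of $\cX$, and $\theta\mapsto e_\theta$ maps $\mathbb S^2$ continuously into $\cX$.

A functional is \emph{real} if it is real on real functions. For a vector $\beta=(\beta_1,\dots,\beta_n)^\top$ of real continuous functionals, \eqref{eq:J} defines a real symmetric matrix $J_\beta=(J[\beta_i,\beta_j])\ge0$, which depends continuously on $\beta$. A \emph{response} is a family $\cT(\nu)$, $\nu\in\C_+$, of bounded bilinear forms on $\cX$. Responses are said to converge if they converge in norm, locally uniformly in $\nu$.

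\begin{definition}[Networks]
A \emph{node} is a triple $(\sigma,a,b)$, where $\sigma$ is a real distribution supported at one point of $U$, $a\in\R$ and $b>0$. A \emph{network} is a finite family of nodes at distinct points. Its matrix and its response are
\[
\mathbf M_{ij}(\nu)=\begin{cases}a_i-b_i\nu-iJ[\sigma_i,\sigma_i],&i=j,\\-\ip{\sigma_i}{K\sigma_j}-iJ[\sigma_i,\sigma_j],&i\ne j,\end{cases}
\qquad
\cT(\nu)[\varphi,\varphi']=\sum_{i,j}\ip{\sigma_i}{\varphi}\,[\mathbf M(\nu)^{-1}]_{ij}\,\ip{\sigma_j}{\varphi'} .
\]
\end{definition}

The matrix is invertible on $\C_+$, since $\Im\mathbf M\le-(\Im\nu)\diag(b_i)$. The form $\cT_Y$ in \eqref{eq:TY} is the response of the nodes $(\delta_z,0,b_0)$, $z\in Y$.

\begin{lemma}[Approximation without interaction]\label{lem:runge}
Let $\sigma_1,\dots,\sigma_r$ be real distributions supported at points $z_1,\dots,z_r\in U$, and let $z\in U$ be another point. The real distributions $\sigma$ supported at $z$ with $\ip\sigma{K\sigma_i}=0$ for all $i$ are dense among the real continuous functionals on $\cX$.
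\end{lemma}

\begin{proof}
By the Hahn--Banach theorem and reflexivity, it suffices to show that a real $\varphi\in\cX$ annihilated by all these $\sigma$ is zero. On the distributions supported at $z$, the linear form $\ip\cdot\varphi$ vanishes on the common kernel of the forms $\ip\cdot{K\sigma_i}$. It is therefore a linear combination of them. Hence, for some $\sigma'=\sum_it_i\sigma_i$, the function $\varphi-K\sigma'$ vanishes to infinite order at $z$. By analyticity it vanishes on $U\setminus\{z_1,\dots,z_r\}$.

It follows that $\cL\varphi=0$ on this set, and by continuity on $U$. The distribution $\eta=K\sigma'-\varphi$ on $U$ has finite support and satisfies $\cL\eta=\sigma'$. Extend it by zero. Since $K$ is a fundamental solution, $K\sigma'=K\cL\eta=\eta$. Thus $\varphi=0$.
\end{proof}

\subsection{Synthesis of Herglotz Matrices}

A \emph{symmetric Herglotz matrix} is a holomorphic function $R:\C_+\to\C^{n\times n}$ with $R^\top=R$ and $\Im(c^*Rc)\ge0$ for all $c$. It has the representation \cite{GT}
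\begin{equation}\label{eq:herglotz}
R(\nu)=\Re R(i)+\int_{\R\cup\{\infty\}}\frac{1+s\nu}{s-\nu}\,d\mu(s).
\end{equation}
The integrand equals $\nu$ at $s=\infty$. The measure $\mu$ takes real positive semidefinite matrix values and has total mass $\Im R(i)$.

If $J_\beta\ge0$, then $I-iJ_\beta R(\nu)$ is invertible. Indeed, $c=iJ_\beta Rc$ implies $0\le\Im(c^*Rc)=-(Rc)^*J_\beta Rc$, so $J_\beta Rc=0$ and $c=0$.

\begin{proposition}\label{prop:ideal}
Let $\beta$ be a vector of $n$ real continuous functionals on a test space, and let $R$ be a symmetric Herglotz matrix of size $n$. Then
\begin{equation}\label{eq:TR}
\cT_{\beta,R}(\nu)[\varphi,\varphi']=\beta(\varphi)^\top R(\nu)\bigl(I-iJ_\beta R(\nu)\bigr)^{-1}\beta(\varphi')
\end{equation}
is a limit of network responses.
\end{proposition}

\begin{proof}
\textit{Step 1: Partial fractions.} Approximate $\mu$ in \eqref{eq:herglotz} weakly by positive semidefinite measures with finite support in $\R$. For $v\in\R^n$ we have
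\[
\frac{1+s\nu}{s-\nu}=\frac{1+s^2}{s-\nu}-s,\qquad \pm vv^\top=\lim_{a\to+\infty}\frac{a\,vv^\top}{\pm a-\nu}.
\]
Hence $R$ is a locally uniform limit of functions $V(A-\nu)^{-1}V^\top$, with $V$ a real matrix and $A=\diag(a_1,\dots,a_r)$ real. The response \eqref{eq:TR} is continuous under such limits, so we may assume that $R$ has this form. With $\gamma=V^\top\beta$, it becomes
\[
\cT_{\beta,R}(\nu)[\varphi,\varphi']=\gamma(\varphi)^\top(A-\nu-iJ_\gamma)^{-1}\gamma(\varphi').
\]

\noindent\textit{Step 2: Choice of the multipoles.} Fix distinct $z_1,\dots,z_r\in U$. By Lemma~\ref{lem:runge}, choose successively real $\sigma_j$ supported at $z_j$, as close to $\gamma_j$ as we wish, with $\ip{\sigma_j}{K\sigma_i}=0$ for $i<j$. The nodes $(\sigma_j,a_j,1)$ have the matrix $A-\nu-iJ_\sigma$. Their response tends to $\cT_{\beta,R}$ as $\sigma\to\gamma$.
\end{proof}

\section{Bubble Dynamics on the Resonant Time Scale}\label{sec:dynamics}

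\subsection{Cells}

\begin{lemma}\label{lem:cells}
Every $\omega\in(0,\omega_M]$ is the frequency of a cell.
\end{lemma}

\begin{proof}
A cell of $n$ balls has squared frequency $\omega_M^2\fc/(4\pi n)$, so the unit ball gives $\omega_M$. Let $n$ be even and let the centers $\xi_a$ lie on a circle of radius $r\ge n$. They are then at least $4$ apart. Comparing the capacitary potential with $w=\sum_a|\xi-\xi_a|^{-1}$ gives
\[
(\max\nolimits_{\partial B}w)^{-1}\le\frac{\fc}{4\pi n}\le(\min\nolimits_{\partial B}w)^{-1}.
\]
Both bounds tend to $1$ as $r\to\infty$. For $r=n$ we have $\min_{\partial B}w\ge\sum_{j=0}^{n-1}(1+2\pi j)^{-1}$, which is unbounded in $n$. The capacity is continuous in $r$, so the intermediate value theorem concludes the proof.
\end{proof}

Let $V$ be the capacitary potential of a cell: it equals $1$ on $\overline B$, is harmonic outside, and tends to zero at infinity. Since $B=-B$, it has no dipole term. Therefore
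\[
V^1(\xi):=V(\xi)-\frac{\fc}{4\pi|\xi|}
\]
satisfies $\nabla^jV^1=O(|\xi|^{-3-j})$ at infinity and belongs to $L^{6/5}(\R^3)\cap L^2(\R^3)$. Let $\mathbf n$ be the outward normal of $B$. By symmetry, all balls of the cell carry the same flux of $V$. Hence the Neumann problem
\begin{equation}\label{eq:neumann}
\Delta\Theta=\fc/|B|\ \text{ in }B,\qquad\partial_{\mathbf n}\Theta=-\partial_{\mathbf n}V|_+\ \text{ on }\partial B
\end{equation}
has a smooth solution. We extend it to a function in $C_c^\infty(\R^3)$.

\subsection{Energy Estimate and the Slow-Time Limit}

Suppose that $\rho\le1$. Let $u^a$ vanish for $t\le0$ and satisfy $u^a-\uin\in C^\infty(\R;H^1)$. Its residual is
\[
\cR(t)[\phi]=\int_{\R^3}\bigl(\kappa^{-1}\partial_t^2u^a\,\phi+\rho^{-1}\nabla u^a\cdot\nabla\phi\bigr)-\sum_m\lambda_m(t)\phi(x_m),\qquad\phi\in C_c^\infty(\R^3).
\]

\begin{lemma}\label{lem:energy}
If $|\partial_t^j\cR(t)[\phi]|\le\eta\|\nabla\phi\|_{L^2}$ for $j=0,1$ and $t\le t_1$, then $w=u-u^a$ satisfies
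\[
\mathcal E(t):=\int_{\R^3}\bigl(\kappa^{-1}|\partial_tw|^2+\rho^{-1}|\nabla w|^2\bigr)\le4\eta^2(1+t_1)^2,\qquad t\le t_1 .
\]
\end{lemma}

\begin{proof}
The residual extends to $H^1$. Testing the equation for $w$ with $\partial_tw$ and integrating by parts in time gives
\[
\tfrac12\mathcal E(t)=-\cR(t)[w(t)]+\int_0^t\partial_s\cR(s)[w(s)]\,ds\le\eta(1+t_1)\sup_{[0,t_1]}\mathcal E^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Number the cells $D_j=z_j+\eps B_j$, and let $k_j,\fc_j,V_j,\Theta_j$ be their data. Put $r_j=|x-z_j|$ and $\xi_j=(x-z_j)/\eps$. All bounds below are uniform for $t\le T/\eps$ and hold for each fixed number of time derivatives.

\medskip\noindent\textit{Step 1: The amplitudes.} For smooth causal functions $q_j$, define near $z_j$
\[
v_j(x,t)=\uin(x,t)+\frac{q_j(t-r_j)-q_j(t)}{4\pi r_j}+\sum_{i\ne j}\frac{q_i(t-r_i)}{4\pi r_i},
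\qquad
d_j=q_j''+k_j^2q_j+\eps\fc_j\,\partial_t^2v_j(z_j,t).
\]
The middle term of $v_j$ equals $-q_j'(t)/4\pi$ at $z_j$. For each carrier, let $\mathsf Q=(\mathsf Q_j)_{z_j\in Y_\ell}$ be the causal solution of
\begin{equation}\label{eq:envelope}
-ib_0\mathsf Q'-G_{Y_\ell}\mathsf Q=\Bigl(\sum_mG(z_j,x_m)\Lambda_{\ell m}\Bigr)_{z_j\in Y_\ell}.
\end{equation}
Insert $q_j=\Re(e^{-ik_jt}\mathsf Q_j(\eps t))$ in $d_j$ and expand the delays in the envelopes. The coefficient of $\eps e^{-ik_jt}$ is $\fc_jk_j^2$ times the difference of the two sides of \eqref{eq:envelope}, so it vanishes. Thus
\[
d_j=\eps\sum_{\omega_\ell\ne k_j}\Re\bigl(e^{-i\omega_\ell t}F_{j\ell}(\eps t)\bigr)+O(\eps^2),
\]
with smooth causal $F_{j\ell}$ independent of $\eps$. Add $\eps\sum_{\omega_\ell\ne k_j}(\omega_\ell^2-k_j^2)^{-1}\Re(e^{-i\omega_\ell t}F_{j\ell}(\eps t))$ to $q_j$. For these amplitudes,
\begin{equation}\label{eq:defect}
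q_j=O(1),\qquad d_j=O(\eps^2),\qquad |v_j|+|\nabla v_j|+r_j|\Delta v_j|=O(1)\ \text{ near }z_j .
\end{equation}

\noindent\textit{Step 2: The approximate solution.} Let $\zeta_j$ be fixed cutoffs equal to $1$ near $z_j$, with disjoint supports avoiding the transducers. Let $\chi\in C_c^\infty$ equal $1$ near all the cells $\overline{B_j}$. Define
\begin{align*}
u^0&=\uin+\sum_j\Bigl(\frac{q_j(t-r_j)}{4\pi r_j}+\frac{q_j(t)}{\eps\fc_j}\zeta_jV_j^1(\xi_j)\Bigr),\\
u^a&=u^0-\sum_j\Bigl(\chi(\xi_j)\bigl(v_j-v_j(z_j,t)\bigr)+\frac{\eps\bar\rho}{\fc_j}q_j(t)\Theta_j(\xi_j)\Bigr).
\end{align*}
Near $z_j$ we have $u^0=v_j+q_jV_j(\xi_j)/(\eps\fc_j)$, so $u^a-\uin\in H^1$. In $D_j$,
\begin{equation}\label{eq:inside}
u^a=\frac{q_j}{\eps\fc_j}+v_j(z_j,t)-\frac{\eps\bar\rho}{\fc_j}q_j\Theta_j(\xi_j).
\end{equation}

\noindent\textit{Step 3: The residual.} Call a term negligible if it is $O(\eps^{3/2})\|\nabla\phi\|_{L^2}$. By the Sobolev inequality, $\int f\phi$ is negligible when $\|f\|_{L^{6/5}}=O(\eps^{3/2})$.

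Outside $D$, the difference $u^a-u^0$ and its gradient are bounded and supported in a set of volume $O(\eps^3)$. Their contribution is negligible. Also, outside $\overline D$,
\[
(\partial_t^2-\Delta)u^0-\sum_m\lambda_m\delta_{x_m}=\sum_j\frac1{\eps\fc_j}\Bigl(q_j''\zeta_jV_j^1(\xi_j)-q_j[\Delta,\zeta_j]V_j^1(\xi_j)\Bigr).
\]
The first term is $O(\eps^{3/2})$ in $L^{6/5}$. The second is $O(\eps^2)$ with fixed compact support. Integration by parts in the exterior thus leaves only the boundary terms $-\int_{\partial D_j}\partial_{\mathbf n}u^0|_+\,\phi$. In these, $\int_{\partial D_j}\partial_{\mathbf n}v_j\,\phi=\int_{D_j}(\Delta v_j\,\phi+\nabla v_j\cdot\nabla\phi)$ is negligible by \eqref{eq:defect}. What remains is
\begin{equation}\label{eq:flux}
-\frac{q_j}{\eps^2\fc_j}\int_{\partial D_j}(\partial_{\mathbf n}V_j|_+)(\xi_j)\,\phi .
\end{equation}

In $D_j$, by \eqref{eq:inside} and \eqref{eq:neumann}, the integral $\int_{D_j}\rho^{-1}\nabla u^a\cdot\nabla\phi$ equals the negative of \eqref{eq:flux} plus $q_j(\eps^3|B_j|)^{-1}\int_{D_j}\phi$. Since $k_j^2=\bar\kappa\fc_j/|B_j|$,
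\[
\kappa^{-1}\partial_t^2u^a+\frac{q_j}{\eps^3|B_j|}=\frac{d_j}{\bar\kappa\fc_j\eps^3}+O(\eps^{-1})=O(\eps^{-1})\qquad\text{in }D_j .
\]
This is $O(\eps^{3/2})$ in $L^{6/5}(D_j)$. Hence $\cR$ and its time derivatives are negligible.

\medskip\noindent\textit{Step 4: Conclusion.} Apply Lemma~\ref{lem:energy} with $t_1=T/\eps$, to the problem and to its time derivative. We obtain $\|w\|_{L^6(\R^3)}+\|\partial_t^2w\|_{L^2(\R^3\setminus D)}=O(\eps^{1/2})$. On compact sets avoiding the $z_j$ we have $\Delta w=\partial_t^2w+O(\eps^2)$, so elliptic regularity gives $w=O(\eps^{1/2})$ uniformly there. Finally, in both topologies of the statement,
\[
u^a-\uin=\sum_\ell\Re\Bigl(e^{-i\omega_\ell t}\sum_{z_j\in Y_\ell}G_\ell(x,z_j)\mathsf Q_j(\eps t)\Bigr)+O(\eps^{1/2}).
\]
Transforming \eqref{eq:envelope} identifies this sum with the one in the statement.
\end{proof}

The diagonal of $G_Y$ is the radiation damping of each cell. It is negligible on fixed intervals and does not appear in the system used in \cite{MS}. On the time scale $1/\eps$ it is needed for passivity.

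\begin{proof}[Proof of Proposition~\ref{prop:time}]
We use a capacity cutoff, as in \cite{RT}. Let $0\le\chi\le1$ be a cutoff equal to $1$ on the unit ball, and put $\vartheta=\max_j\chi((x-z_j)/\eps)$, where $z_j$ are the centers. Then $\|\vartheta\|_{H^1}^2\le CM\eps$, and $\supp\vartheta$ lies in a fixed compact set avoiding the transducers. The function $u^a=(1-\vartheta)\uin$ vanishes in $D$, so
\[
\cR(t)[\phi]=-\int_{\R^3}\bigl(\vartheta\,\partial_t^2\uin\,\phi+\nabla(\vartheta\uin)\cdot\nabla\phi\bigr).
\]
Lemma~\ref{lem:energy} applies with $\eta=C(M\eps)^{1/2}\|\lambda\|_{C^3}$. Since $\usc=w-\vartheta\uin$, the estimate follows.
\end{proof}

\subsection{Energy Balance for the Transfer Kernel}

Let $f,g$ be compactly supported distributions for which $\ip g{K\bar f}$ is defined. From $G\bar f=\overline{Gf}+2iJ\bar f$ we get
\begin{equation}\label{eq:balance}
\Im\bigl(iJ[f,\bar f]+\ip g{G\bar f}\bigr)-J[f+g,\overline{f+g}]=\Im\ip g{\overline{Gf}}-J[g,\bar g].
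\end{equation}
Let $f$ be a combination of point masses outside $Y$ and compactly supported $L^2$ functions. Take $g=\sum_{z\in Y}\mathsf Q_z\delta_z$, where $(-b_0\nu-G_Y)\mathsf Q=(Gf)|_Y$. The right-hand side of \eqref{eq:balance} is then $b_0|\mathsf Q|^2\Im\nu\ge0$. Hence
\begin{equation}\label{eq:passiveY}
\Im\bigl(iJ[f,\bar f]+\cT_Y(\nu)[G\bar f,Gf]\bigr)\ge k\|(G(f+g))_\infty\|^2_{L^2(\mathbb S^2)}.
\end{equation}
In particular, for real sources $f_1,\dots,f_n$ of this kind,
\begin{equation}\label{eq:Z}
\bigl(iJ[f_j,f_{j'}]+\cT_Y(\nu)[Gf_j,Gf_{j'}]\bigr)_{j,j'}\quad\text{is a symmetric Herglotz matrix.}
\end{equation}

\begin{lemma}\label{lem:time}
If symmetric Herglotz matrices $Z_n$ converge locally uniformly to $Z$, then $Z_n(i\partial_\tau)\Lambda\to Z(i\partial_\tau)\Lambda$ entrywise and uniformly on $[0,T]$, for every $\Lambda\in\cS$. The conclusion is uniform in any parameter for which the convergence is uniform and $Z(i)$ is bounded.
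\end{lemma}

\begin{proof}
The integrand in \eqref{eq:herglotz} equals $\nu+(1+\nu^2)/(s-\nu)$. Thus $\|Z_n(\nu)\|\le C(1+|\nu|^2)\|Z_n(i)\|$ for $\Im\nu\ge1$. Since $\widehat\Lambda$ decreases rapidly on $\Im\nu=1$, dominated convergence applies.
\end{proof}

\section{Local Resonances and Cluster Reduction}\label{sec:clusters}

This section proves the following statement, for a fixed carrier, ball $U$ and test space.

\begin{proposition}\label{prop:clusters}
Every network response is a limit of responses $\cT_Y$ with $Y\subset U$ finite. By Proposition~\ref{prop:ideal}, so is every response $\cT_{\beta,R}$.
\end{proposition}

\subsection{Elimination of the Complementary Modes}

Consider a family of clusters indexed by $d\to0$. Each has a fixed number of monopole nodes $(\delta_{z_\mu^d},a_\mu^d,b^d)$, at distinct points tending to $z\in U$, with a common bounded $b^d>0$. Let $A^d$ be the real symmetric matrix with diagonal entries $a_\mu^d$ and off-diagonal entries $-K(z_\mu^d,z_{\mu'}^d)$. We say that the clusters \emph{represent} the node $(\sigma,a,b)$ at $z$ if $A^d$ has a real eigenvector $c^d$, with eigenvalue $s^d$, such that
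\begin{enumerate}[(R1)]
\item $\sum_\mu c^d_\mu\delta_{z_\mu^d}\to\sigma$ in the dual norm of $C^m$ on small closed balls about $z$, for some $m$;
\item $s^d|c^d|^2\to a$ and $b^d|c^d|^2\to b$;
\item the eigenvalues of $A^d$ on $(c^d)^\perp$ tend to infinity in modulus.
\end{enumerate}

\begin{lemma}\label{lem:reduction}
Replace each node of a network by clusters representing it. As $d\to0$, the response of the resulting network converges to the response of the original one.
\end{lemma}

\begin{proof}
Let $\mathbf M^d$ be the matrix of the new network. In each cluster use the basis formed by $c^d$ and a real orthonormal basis of $(c^d)^\perp$. If $P$ is the matrix of this basis, the response is unchanged when $\mathbf M^d$ is replaced by $P^\top\mathbf M^dP$ and the point masses by their corresponding combinations. The combinations given by the vectors $c^d$ converge by (R1). The others are measures of bounded mass.

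The kernel $J$ is smooth, and $K$ is smooth between different clusters. Within a cluster, $A^d-b^d\nu$ does not couple $c^d$ to $(c^d)^\perp$. Listing the vectors $c^d$ first and using (R2), we find
\[
P^\top\mathbf M^d(\nu)P=\begin{pmatrix}\mathbf M(\nu)+o(1)&O(1)\\O(1)&A_\perp^d+O(1)\end{pmatrix},
\]
locally uniformly in $\nu$. By (R3), $\|(A_\perp^d)^{-1}\|\to0$. The Schur complement formula shows that the inverse tends to $\diag(\mathbf M(\nu)^{-1},0)$. The claim follows because $\cX\subset C^\infty(U)$ continuously.
\end{proof}

\subsection{Nondegenerate Finite-Difference Clusters}

Given distinct points $\xi_\mu\in\R^3$ and nonzero real numbers $c_\mu$, define the symmetric matrix
\[
A(\xi,c)_{\mu\mu'}=-\frac1{|\xi_\mu-\xi_{\mu'}|}\quad(\mu\ne\mu'),\qquad A(\xi,c)_{\mu\mu}=\frac1{c_\mu}\sum_{\mu'\ne\mu}\frac{c_{\mu'}}{|\xi_\mu-\xi_{\mu'}|}.
\]
Then $A(\xi,c)c=0$. We call $(\xi,c)$ \emph{nondegenerate} if the kernel is exactly $\R c$. The matrix $\mathsf L=\diag(c)A(\xi,c)\diag(c)$ is the Laplacian of the complete graph with the signed weights $c_\mu c_{\mu'}/|\xi_\mu-\xi_{\mu'}|$. Nondegeneracy means that $\ker\mathsf L$ consists of the constants. This holds when all $c_\mu$ are positive. For multipoles we need weights that change sign.

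\begin{lemma}\label{lem:stencil}
For every $m\ge0$ there is a nondegenerate pair $(\xi,c)$ with two properties. No nonzero polynomial of degree at most $m$ vanishes at all the $\xi_\mu$, and $\sum_\mu c_\mu p(\xi_\mu)=0$ for every polynomial $p$ of degree at most $m+1$.
\end{lemma}

\begin{proof}
Start from $n_0$ points with the first property, and weights $1$. This pair is nondegenerate. \emph{Doubling} with shift $h$ adjoins the points $\xi_\mu+h\mathbf e_1$ with weights $-c_\mu$. Let $\mathsf t_hf=f(\cdot+h\mathbf e_1)$. After $j$ doublings, $\sum_\mu c_\mu f(\xi_\mu)$ is the sum over the initial points of $\prod_{i\le j}(1-\mathsf t_{h_i})f$. It vanishes on polynomials of degree less than $j$. We shall take $j=m+2$, so it suffices to show that doubling preserves nondegeneracy when $h$ is large.

Let $(\xi,c)$ be a nondegenerate pair obtained by $j\ge0$ doublings, with Laplacian $\mathsf L$. The doubled Laplacian is $\mathsf L'=\mathsf L\oplus\mathsf L+\mathsf B$. Here $\mathsf B=O(h^{-1})$ is the Laplacian of the edges between the two copies, whose weights are
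\[
w_{\mu\mu'}=-\frac{c_\mu c_{\mu'}}{|h\mathbf e_1+\xi_{\mu'}-\xi_\mu|}.
\]
Let $g$ equal $1$ on the first copy and $-1$ on the second. The entries of $\mathsf L'g=\mathsf Bg$ are $\pm2$ times the row and column sums of $(w_{\mu\mu'})$. The vanishing moments give
\begin{equation}\label{eq:Lg}
\mathsf L'g=O(h^{-j-1}).
\end{equation}
Moreover $g^\top\mathsf L'g=4\sum_{\mu,\mu'}w_{\mu\mu'}$. This double sum applies $\prod_{i\le j}(1-\mathsf t_{h_i})(1-\mathsf t_{-h_i})$ to $-|x|^{-1}$ at $n_0^2$ points of the form $h\mathbf e_1+O(1)$. Each factor is $-h_i^2\partial_1^2$ to leading order, and $\partial_1^{2j}|x|^{-1}=(2j)!\,h^{-2j-1}$ at $h\mathbf e_1$. Therefore
\begin{equation}\label{eq:gLg}
g^\top\mathsf L'g=4(-1)^{j+1}n_0^2\,(2j)!\Bigl(\prod_{i\le j}h_i^2\Bigr)h^{-2j-1}+O(h^{-2j-2}).
\end{equation}

Suppose that $\mathsf L'(tg+f)=0$, with $f$ orthogonal to $g$ and to the constants. On that subspace $\mathsf L\oplus\mathsf L$ is invertible, so the compression of $\mathsf L'$ has a bounded inverse for large $h$. By \eqref{eq:Lg}, $|f|\le C|t|h^{-j-1}$. Pairing with $g$ and using \eqref{eq:Lg} again gives
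\[
0=t\bigl(g^\top\mathsf L'g+O(h^{-2j-2})\bigr).
\]
By \eqref{eq:gLg}, $t=0$ for large $h$, and then $f=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:clusters}}

Call a class of nodes \emph{attainable} if the response of every network made of such nodes lies in the closure of the $\cT_Y$. The nodes $(\delta_z,0,b_0)$ are attainable by definition. By Lemma~\ref{lem:reduction}, nodes represented by clusters from an attainable class again form an attainable class. We use this three times. Each time $4\pi dA^d$ converges to a matrix with a one-dimensional kernel and $s^d$ is bounded, which gives (R3).

\medskip\noindent\textit{Step 1: Detuning by shape.} We represent $(\delta_z,a,b_1)$, where $a\in\R$ is arbitrary and $b_1=5b_0/2$. Place four nodes with parameters $(0,b_0)$ at
\[
z\pm\tfrac d2\mathbf e_1,\qquad z\pm2d\,\mathbf e_2+d\sqrt{\theta^2-17/4}\;\mathbf e_3,
\]
with $\theta$ near $4$. The two pairs have lengths $d$ and $4d$, and the other four distances equal $\theta d$. Write $K(r)=\cos(kr)/(4\pi r)$. The vectors $(1,-1,0,0)$ and $(0,0,1,-1)$ are eigenvectors of $A^d$, with eigenvalues $K(d)$ and $K(4d)$. On vectors $(v,v,v',v')$ the matrix acts as
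\[
-\begin{pmatrix}K(d)&2K(\theta d)\\2K(\theta d)&K(4d)\end{pmatrix}.
\]
This block has the eigenvalue $s=2a/5$ exactly when
\[
(\cos kd+4\pi ds)\bigl(\tfrac14\cos4kd+4\pi ds\bigr)=4\theta^{-2}\cos^2(k\theta d).
\]
At $d=0$ the equation has the simple root $\theta=4$, so the implicit function theorem gives a root $\theta(d)\to4$. The eigenvalues of $4\pi dA^d$ then tend to $1,\frac14,-\frac54,0$. The eigenvector for $s$ can be normalized so that $c^d\to(-\frac12,-\frac12,1,1)$. This limit has sum $1$ and squared length $5/2$, which gives (R1) and (R2).

\medskip\noindent\textit{Step 2: Perron clusters.} We represent $(\delta_z,a,b_1/n)$ for any $a\in\R$ and integer $n\ge1$. Take distinct $\xi_1,\dots,\xi_n$ and the nodes of Step~1 at $z_\mu^d=z+d\xi_\mu$, with
\[
a_\mu^d=na+\sum_{\mu'\ne\mu}K(z^d_\mu,z^d_{\mu'}).
\]
Then $c=(1/n,\dots,1/n)$ is an eigenvector with eigenvalue $na$, and $|c|^2=1/n$. Also $4\pi dA^d\to A(\xi,c)$, which is nondegenerate because $c$ is positive.

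\medskip\noindent\textit{Step 3: Multipoles.} Let $(\sigma,a,b)$ be any node, with $\ip\sigma\varphi=\sum_{|\gamma|\le m}\sigma_\gamma\partial^\gamma\varphi(z)$. Take $(\xi,c)$ from Lemma~\ref{lem:stencil}. By its first property, for $|\gamma|\le m$ there is a real vector $w^\gamma$ such that $\sum_\mu w_\mu^\gamma p(\xi_\mu)=\partial^\gamma p(0)$ whenever $\deg p\le m$. Put
\[
z_\mu^d=z+d\xi_\mu,\qquad c^d=d^{-m-1}c+\sum_{|\gamma|\le m}\sigma_\gamma d^{-|\gamma|}w^\gamma .
\]
Taylor's formula gives $\sum_\mu c_\mu^d\varphi(z_\mu^d)=\ip\sigma\varphi+O(d\|\varphi\|_{C^{m+2}})$, which is (R1). Since $d^{m+1}c^d\to c$, no entry of $c^d$ vanishes for small $d$, and $|c^d|\to\infty$. Use the nodes of Step~2 with
\[
b^d=\frac{b_1}{\lceil b_1|c^d|^2/b\rceil},\qquad a_\mu^d=s^d+\frac1{c_\mu^d}\sum_{\mu'\ne\mu}K(z_\mu^d,z_{\mu'}^d)\,c_{\mu'}^d,\qquad s^d=\frac a{|c^d|^2}.
\]
Then $A^dc^d=s^dc^d$, condition (R2) holds, and $4\pi dA^d\to A(\xi,c)$. Thus the class of all nodes is attainable. \qed

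\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:closure}}

Each $S_Y$ with $Y\subset U$ is admissible, by \eqref{eq:TY} and \eqref{eq:passiveY}. Green's representation formula shows that locally uniform limits of outgoing solutions are outgoing and that their far fields converge. Hence all limits are admissible. Conversely, let $S$ be admissible. It suffices to approximate it for $x,x'$ in a given compact set $\cC\subset E$, locally uniformly in $\nu$.

\medskip\noindent\textit{Step 1: An equivalent source operator.} Let $O=\{x:\operatorname{dist}(x,W)<r_0\}$, with $r_0$ so small that $\overline O\cap\cC=\emptyset$. This set is connected. Choose a smooth $\chi$ vanishing near $\overline W$, with $1-\chi\in C_c^\infty(O)$. For an outgoing solution $v$ in $E$ we have $\cL(\chi v)\in C_c^\infty(O)$ and, by uniqueness, $\chi v=G\cL(\chi v)$.

The kernel $S$ is jointly smooth in $(x,x')$, since $(\cL_x+\cL_{x'})S=0$. Its $x'$-derivatives are outgoing in $x$, being locally uniform limits of difference quotients. Applying the preceding identity in both variables gives
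\begin{equation}\label{eq:GTG}
S(\nu;x,x')=\ip{\mathsf T(\nu)G(\cdot,x')}{G(\cdot,x)},\qquad x,x'\notin\overline O,
\end{equation}
where $\mathsf T(\nu)$ is the operator on $L^2(O)$ with the symmetric kernel $\cL_y\cL_{y'}[\chi(y)\chi(y')S(\nu;y,y')]\in C_c^\infty(O\times O)$. By interior estimates, $\mathsf T$ is holomorphic in $\nu$.

\medskip\noindent\textit{Step 2: The test space.} Let $\cX$ be the closed span in $L^2(O)$ of the functions $G(\cdot,x)$, $x\notin\overline O$. Its elements solve $\cL v=0$ in $O$, so they are determined by their restrictions to $U$. Letting $x\to\infty$ along rays shows that $\cX$ contains the plane waves. Hence it contains every $J(\cdot,x)$ and the range of $J$ on $L^2(O)$. Since $\bar G=G-2iJ$, it is invariant under conjugation. Thus $\cX$ is a test space.

Use \eqref{eq:balance} with $f$ a combination of point masses outside $\overline O$ and $g=\mathsf T(\nu)Gf$. By \eqref{eq:GTG} and \eqref{eq:passive}, its left-hand side is nonnegative. By density,
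\begin{equation}\label{eq:Tpassive}
\Im\ip{\mathsf Tv}{\bar v}\ge J[\mathsf Tv,\overline{\mathsf Tv}],\qquad v\in\cX .
\end{equation}

\noindent\textit{Step 3: A passive truncation.} The operator $J$ on $L^2(O)$ is real, compact and nonnegative, and it preserves $\cX$. So $\cX$ has a real orthonormal basis $(\phi_j)$ with $J\phi_j=\mu_j\phi_j$ and $\mu_j\ge0$. Let $\beta=(\ip{\phi_j}\cdot)_{j\le n}$, so that $J_\beta=\diag(\mu_1,\dots,\mu_n)$, and put $\mathsf T_n=(\ip{\mathsf T\phi_{j'}}{\phi_j})_{j,j'\le n}$. Since $J[g,\bar g]\ge\sum_{j\le n}\mu_j|\ip g{\phi_j}|^2$, inequality \eqref{eq:Tpassive} gives
\begin{equation}\label{eq:Tn}
\Im(c^*\mathsf T_nc)\ge(\mathsf T_nc)^*J_\beta\mathsf T_nc,\qquad c\in\C^n .
\end{equation}
The set $\{G(\cdot,x):x\in\cC\}$ is compact in $\cX$. By \eqref{eq:GTG}, the kernels $\beta(G(\cdot,x))^\top\mathsf T_n(\nu)\beta(G(\cdot,x'))$ therefore tend to $S$, uniformly on $\cC\times\cC$ and locally uniformly in $\nu$.

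\medskip\noindent\textit{Step 4: The Herglotz matrix.} Let $0<r<1$ and $c'=(I+irJ_\beta\mathsf T_n)c$. By \eqref{eq:Tn},
\[
\Im\bigl((c')^*r\mathsf T_nc\bigr)\ge r(1-r)(\mathsf T_nc)^*J_\beta\mathsf T_nc\ge0 .
\]
If $c'=0$, this forces $J_\beta\mathsf T_nc=0$ and hence $c=0$. So $R=r\mathsf T_n(I+irJ_\beta\mathsf T_n)^{-1}$ is well defined. It is symmetric, and the same inequality shows that it is Herglotz. Moreover $R(I-iJ_\beta R)^{-1}=r\mathsf T_n$. By Proposition~\ref{prop:clusters}, $r$ times the kernel of Step~3 is a limit of transfer kernels on $\cC\times\cC$. Letting $r\to1$ and $n\to\infty$ proves (i).

\medskip\noindent\textit{Step 5: The physical field.} Choose disjoint balls $U_\ell\subset U$ and apply (i) to $S_\ell$ in $U_\ell$. Apply Lemma~\ref{lem:time} to the matrices \eqref{eq:Z} for the sources $\delta_x$ and $\delta_{x_m}$, with $x\in\cC$. It shows that the envelopes converge uniformly on $\cC\times[0,T]$. Proposition~\ref{prop:slow} gives (ii). \qed

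\subsection{Proof of Theorem~\ref{thm:dirac}}

For necessity, take $f=\sum_mc_m\delta_{x_m}$ in \eqref{eq:passiveY}. The left-hand side tends to $c^*\Gamma c$ by \eqref{eq:dirac2}. The right-hand side tends to $(Hc)^*J_{\mathbf y}Hc$ by \eqref{eq:dirac1} and \eqref{eq:J}.

For sufficiency, we first treat the modes $\psi_1,\dots,\psi_{N_M}$ and assume that
\begin{equation}\label{eq:strict}
H^*J_{\mathbf y}H\le r^2\Gamma\quad\text{for some }r<1.
\end{equation}

\noindent\textit{Step 1: The test space.} Let $\cX$ be the Hilbert direct sum consisting of the functions
\[
\varphi=v+K\psi+\sum_ma_mK(\cdot,x_m),\qquad v\in L^2(W),\quad\cL v=0\text{ in }W,\quad\psi\in H_M+iH_M,\quad a_m\in\C .
\]
These are analytic on $U$. If $\varphi=0$ on $U$, then $\psi=\cL\varphi=0$ on $U$, so $\psi=0$ by analyticity in $\Omega$. Then $\varphi=0$ on the connected set $W\setminus X$, and the singularities force $a=0$ and $v=0$. Thus $\cX$ is a test space.

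Put $P=X\cup\mathbf y$. Define the real functionals
\[
\beta(\varphi)=\bigl(a,\ (v+K\psi)|_P\bigr)\in\C^X\oplus\C^P,\qquad\text{for which}\quad J_\beta=\diag(0,J_P).
\]
Let $\iota:\C^X\to\C^P$ be extension by zero, and let $\widetilde H:\C^X\to\C^P$ be $H$ extended by zero rows. For $x\in E$, $\psi\in H_M$ and $\varphi_c=\sum_mc_mG(\cdot,x_m)$, we have
\begin{equation}\label{eq:betas}
\beta(G(\cdot,x))=(0,G(\cdot,x)|_P),\qquad\beta(G\psi)=(0,(G\psi)|_P),\qquad\beta(\varphi_c)=(c,iJ_P\iota c).
\end{equation}

\noindent\textit{Step 2: The Herglotz matrix.} By \eqref{eq:strict}, $h=J_P^{1/2}\widetilde H\Gamma^{-1/2}$ has norm at most $r$. Set
\[
\Sigma=i\begin{pmatrix}0&h^\top\\h&0\end{pmatrix},\qquad\mathsf D=\begin{pmatrix}\Gamma^{1/2}&0\\0&J_P^{-1/2}\end{pmatrix},\qquad
R=i\,\mathsf D(I-\Sigma)(I+\Sigma)^{-1}\mathsf D-\begin{pmatrix}0&\iota^\top\\\iota&0\end{pmatrix}.
\]
Since $\Sigma$ is a holomorphic symmetric strict contraction, $R$ is a symmetric Herglotz matrix. With $c'=\Gamma^{1/2}c$ we have $\mathsf D(c,iJ_P\widetilde Hc)=(c',ihc')$ and $(I\pm\Sigma)(c',0)=(c',\pm ihc')$. It follows that
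\[
R\,(c,iJ_P\widetilde Hc)=(w,g),\qquad w=i\Gamma c-i\iota^\top J_P\widetilde Hc,\quad g=\widetilde Hc-\iota c .
\]
On the other hand, $(c,iJ_P\widetilde Hc)=\beta(\varphi_c)+iJ_\beta(w,g)$. Therefore $R(I-iJ_\beta R)^{-1}\beta(\varphi_c)=(w,g)$.

\medskip\noindent\textit{Step 3: The outputs.} By \eqref{eq:betas}, if $\varphi=G(\cdot,x)$ with $x\in E$, or $\varphi=G\psi_j$ with $j\le N_M$, then
\[
\cT_{\beta,R}[\varphi,\varphi_c]=\sum_\alpha\varphi(y_\alpha)(Hc)_\alpha-\sum_m\varphi(x_m)c_m .
\]
At the transducers,
\[
\cT_{\beta,R}[G(\cdot,x_m),\varphi_c]=(w+i\iota^\top J_Pg)_m=i((\Gamma-J_X)c)_m .
\]
Proposition~\ref{prop:clusters} provides $Y^n\subset U$ with $\cT_{Y^n}\to\cT_{\beta,R}$. This gives \eqref{eq:dirac1}, \eqref{eq:dirac2} and the modal convergence for $j\le N_M$. In general, apply this to $rH$ and take a diagonal sequence as $r\to1$ and $N_M\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:tracking}}

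\noindent\textit{Step 1: Envelopes.} Fix one carrier, a ball $U'\subset U$, a number $\Gamma>0$ and a column $H$ satisfying \eqref{eq:strict}. The preceding proof gives sets $Y^n\subset U'$ whose responses converge on the whole test space. Hence Lemma~\ref{lem:time} applies to \eqref{eq:Z} for the sources $\delta_{x_0}$, $\delta_x$ $(x\in\cC)$ and $\psi_j$ $(j\le N_M)$. Write $\mathcal U_n(x,\tau)=[S_{Y^n}(i\partial_\tau;x,x_0)\Lambda](\tau)$. For $\Lambda\in\cS$ we obtain, uniformly on $[0,T]$,
\begin{equation}\label{eq:envconv}
\Bigl\|G(\cdot,x_0)\Lambda+\mathcal U_n-\sum_\alpha G(\cdot,y_\alpha)H_\alpha(i\partial_\tau)\Lambda\Bigr\|_{\cC,M}\to0,\qquad
\mathcal U_n(x_0,\cdot)\to i\Bigl(\Gamma-\frac k{4\pi}\Bigr)\Lambda .
\end{equation}
By uniform continuity, the retardation in a continuous envelope has an effect $o(1)$ as $\eps\to0$. Thus $\uin$ and $p[q^\eps]$ have the envelopes $G_\ell(\cdot,x_0)\Lambda_\ell$ and $\sum_\alpha G_\ell(\cdot,y_\alpha)Q_{\ell\alpha}$, up to $o(1)$ in $\|\cdot\|_{\cC,M}$.

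Use disjoint balls for the different carriers. By Proposition~\ref{prop:slow} and \eqref{eq:envconv}, estimate \eqref{eq:track} follows once each $Q_\ell$ is approximated, uniformly on $[0,T]$, by $H(i\partial_\tau)\Lambda_\ell$ with $H$ bounded and holomorphic. Indeed, \eqref{eq:strict} then holds for large $\Gamma$. The conclusion is uniform when each pair $(\Lambda_\ell,Q_\ell)$ is multiplied by a constant of modulus one.

\medskip\noindent\textit{Step 2: Proof of (i).} Let $0\in\supp\Lambda$. We claim that the functions $f*\Lambda=\widehat f(i\partial_\tau)\Lambda$, $f\in C_c^\infty(0,\infty)$, are dense in $\{Q\in C([0,T]):Q(0)=0\}$. Let a complex measure $\mu$ on $[0,T]$ annihilate them, and let $\check\mu$ be its image under $\tau\mapsto T-\tau$. Then $\int\Lambda(\tau-s)\,d\mu(\tau)=0$ for $s>0$, which means that $\Lambda*\check\mu=0$ on $(-\infty,T)$. Titchmarsh's theorem \cite[Theorem~4.3.3]{Hor} states that $\inf\supp(f_1*f_2)=\inf\supp f_1+\inf\supp f_2$ for nonzero compactly supported distributions. Hence $\mu$ is concentrated at $0$, and the claim follows from the Hahn--Banach theorem. Since $\widehat f$ is bounded on $\C_+$, Step~1 gives \eqref{eq:track}.

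For the modal profiles, note that $G_\ell\psi_1,\dots,G_\ell\psi_{N_M}$ are linearly independent on $U$, as one sees by applying $\cL$. Choose finitely many $y_\alpha\in U$ so that each matrix $((G_\ell\psi_j)(y_\alpha))_{j,\alpha}$ has full row rank. Apply a right inverse of this matrix to the coefficients of $F_\ell$, and use the result as $Q_\ell$ in \eqref{eq:track}.

\medskip\noindent\textit{Step 3: Proof of (ii).} For $0\le t\le T_0$, the norm $\|p[q](t)\|_{\cC,M}$ is bounded by a constant times the supremum of $|q|$ on a fixed compact interval $I$. The functions $\cos\omega t$ and $\sin\omega t$, $0<\omega\le\omega_M$, span a dense subspace of $C(I;\R)$, because the Fourier transform of an annihilating measure is entire and vanishes on an interval. We may therefore assume that $q(t)=\sum_\ell\Re(e^{-i\omega_\ell t}c_\ell)$.

Take continuous causal $Q_\ell$ equal to $c_\ell$ for $\tau\ge T/2$. Take any $\Lambda_\ell\in\cS$ with $0\in\supp\Lambda_\ell$ and $\sum_\ell\sup|\Lambda_\ell|\le1$. Now apply (i) with horizon $2T$, multiplying $(\Lambda_\ell,Q_\ell)$ by $e^{i\omega_\ell T/\eps}$.

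\medskip\noindent\textit{Step 4: The upper bound in (iii).} We may assume that $Q\ne0$. Put $\Gamma=k/4\pi$ and $\mathsf m=(\widehat Q^*J_{\mathbf y}\widehat Q/\Gamma)^{1/2}$ on $\R$. We use two facts on the Hardy space $H^2(\C_+)$ \cite[Chapter~II]{Gar}. A nonzero element has $\log|f|\in L^1((1+\nu^2)^{-1}d\nu)$. A nonnegative $L^2$ function with this integrability is the boundary modulus of an outer function, whose modulus dominates on $\C_+$ that of every $H^2$ function with smaller boundary modulus.

Let $\widehat{\Lambda_0}$ be the outer function with modulus $\mathsf m$. Then $\Lambda_0$ vanishes on $(-\infty,0]$, and it is smooth because $\mathsf m$ decreases rapidly. Apply the domination property to $e^*J_{\mathbf y}^{1/2}\widehat Q/\sqrt\Gamma$ for unit vectors $e$. It shows that $H=\widehat Q/\widehat{\Lambda_0}$ satisfies \eqref{eq:power}. Cut off $\Lambda_0$ after time $T$ to obtain $\Lambda\in\cS$. By causality, $H(i\partial_\tau)\Lambda=Q$ on $[0,T]$. Step~1, applied to $rH$ with $r<1$ close to $1$, shows that $\Lambda$ is feasible. By Plancherel's theorem,
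\[
\Gamma\int_0^T|\Lambda|^2\le\Gamma\int_0^\infty|\Lambda_0|^2=\int_0^TQ^*J_{\mathbf y}Q .
\]

\noindent\textit{Step 5: The lower bound in (iii).} For any $Y$, let $\mathsf Q$ solve \eqref{eq:envelope}. Put $f=\Lambda(\tau)\delta_{x_0}$, $g=\sum_z\mathsf Q_z(\tau)\delta_z$ and $\mathcal U=Gg$. The right-hand side of \eqref{eq:balance} equals $\frac{b_0}2\frac d{d\tau}|\mathsf Q|^2$. Integration gives
\[
\int_0^T\Bigl(\frac k{4\pi}|\Lambda|^2+\Im\bigl(\bar\Lambda\,\mathcal U(x_0,\tau)\bigr)\Bigr)d\tau\ge k\int_0^T\|(G(f+g))_\infty\|^2_{L^2(\mathbb S^2)}\,d\tau .
\]
Let $\Lambda$ be feasible, and take for $\cC$ a closed spherical shell surrounding $\overline W$. For continuous $F$ we have $\sup_{t\le T/\eps}|\Re(e^{-ikt}F(\eps t))|\to\sup_{[0,T]}|F|$. Proposition~\ref{prop:slow} therefore provides, for each $\delta>0$, a set $Y$ with
\[
|\mathcal U(x_0,\tau)|\le\delta,\qquad\sup_{\cC}\Bigl|G(f+g)-\sum_\alpha G(\cdot,y_\alpha)Q_\alpha(\tau)\Bigr|\le\delta\qquad(0\le\tau\le T).
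\]
The far field depends continuously on the values on $\cC$. Letting $\delta\to0$ and using \eqref{eq:J} gives $\frac k{4\pi}\int_0^T|\Lambda|^2\ge\int_0^TQ^*J_{\mathbf y}Q$. \qed

\end{document}
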